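# Degrees of Normality: Gaussian Barriers in Structure-agnostic Estimation with Several Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

With one treatment, independent treatment noise has an all-or-nothing effect on structure-agnostic estimation. Gaussian noise makes the rate of double machine learning (DML) optimal, while non-Gaussian noise permits robustness of arbitrarily high order. We show that two treatments already produce an infinite hierarchy between these extremes. To every noise law and every linear contrast of the treatment effects we attach an order $k$. When $k$ is finite, the minimax error is $\epsilon_1^k\epsilon_2+n^{-1/2}$, where $\epsilon_1$ and $\epsilon_2$ are the $L^{k+1}$ errors of the treatment and outcome regressions. We then determine which orders occur: they are $1,3,4,5,\dots$ and $\infty$, but never $2$. The intermediate orders are compatible with the tail condition $\mathbb E e^{w(|\eta|)}<\infty$, for concave $w$, exactly when $\int_1^\infty w(x)x^{-2}dx<\infty$. Under lighter tails, the only barrier is an independent Gaussian component of the noise. When the two nuisance errors are comparable, one estimator attains these rates without knowing the noise law, the order or the errors.

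## 1 Introduction

Causal parameters are often estimated by plugging machine learning predictions into an estimating equation. The structure-agnostic framework of Balakrishnan et al. (2023) asks how accurate any estimator can be when the only thing known about those predictions is the size of their errors. For several standard parameters, DML (Chernozhukov et al., 2018) is optimal in this sense (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). More recent work sharpens the picture by separating the approximation and stochastic errors of the learners (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026).

The distribution of the treatment also matters. Consider the partially linear model of Robinson (1988) with independent treatment noise:
$$
\begin{aligned}
Y&=\theta_0^\top T+f_0(X)+\xi, &&\mathbb E[\xi\mid X,T]=0,\\
T&=g_0(X)+\eta, &&\eta\text{ independent of }X,\quad \mathbb E\eta=0.
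\end{aligned}\tag{1}
$$
Here $T\in\mathbb R^d$. We are given estimates of $g_0$ and of $q_0=f_0+\theta_0^\top g_0$, with errors $\epsilon_1$ and $\epsilon_2$.

For $d=1$, Mackey et al. (2018) found that non-Gaussian noise allows second-order orthogonal moments. Jin et al. (2025) proved that Gaussian noise forces an error of $\epsilon_1\epsilon_2$, up to logarithms. They also introduced the ACE estimator, whose bias is $O(\epsilon_1^r\epsilon_2+\epsilon_1^{r+1})$ when the $(r+1)$-st cumulant of $\eta$ is nonzero. By Marcinkiewicz's theorem, a non-Gaussian variable with all moments has infinitely many nonzero cumulants. So the attainable order of robustness is either one or unbounded.

Their motivating application is demand estimation, where a seller usually discounts several products together. This raises our question: *with several treatments, which effects face a Gaussian barrier, and is the barrier still all or nothing?* Reizinger et al. (2025) estimate several effects consistently by independent component analysis, and observe that higher-order orthogonal methods have received little attention in this setting. We know of no earlier description of the minimax rate in terms of the joint noise law. Our contributions are as follows.

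- We define the *Gaussian order* $k$ of a contrast $c^\top\theta_0$. In Section 3 we prove the lower bound $\epsilon_1^k\epsilon_2+n^{-1/2}$, which holds even when the laws of $X$, $\eta$ and $\xi$ are known.
- In Section 4 we give a matching upper bound, and an estimator that adapts to the noise law and to $k$. The noise needs only two moments.
- In Section 5 we classify the possible orders. Order $2$ is impossible, and every other order occurs with two treatments. We also determine which orders can occur together, and the exact tail threshold at which the all-or-nothing rule returns.

To see what this means, suppose both nuisance errors are $n^{-a}$ in a sufficiently high $L^s$ norm. With one treatment, the critical exponent $a$ for root-$n$ estimation is $1/4$ or $0$. With two or more, the possible critical exponents are exactly
$$
\tfrac14,\quad \tfrac18,\quad \tfrac1{10},\quad \tfrac1{12},\quad \tfrac1{14},\quad\dots,\quad 0 .
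$$
The value $1/6$, which is the usual requirement for second-order orthogonal methods, is missing. If the shape of the noise allows the requirement $n^{-1/4}$ to be relaxed to any smaller exponent, then $n^{-1/8}$ suffices.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|U\|_s=(\mathbb E|U|^s)^{1/s}$. For a polynomial $Q$, $|Q|$ is the Euclidean norm of its coefficients. Sample averages are written $\mathbb P_n$, and $\hat p(\omega)=\int e^{i\omega^\top y}p(y)\,dy$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the noise law, the contrast and the parameters $s,\gamma$ below. They never depend on $n$, $\epsilon$ or the nuisance estimates.

## 2 Minimax error and Gaussian order

Throughout, the law $\mu$ of $\eta$ is centered and has a finite, nonsingular covariance $\Sigma$. The covariate $X$ takes values in $[0,1]^K$. We fix an integer $s\ge2$, a level $\gamma\in(0,1/2)$ and measurable functions $\hat g,\hat q$, which may have been trained on separate data.

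**Definition 2.1 (Uncertainty set and minimax error).** For $\epsilon\in(0,1]^2$, let $\mathcal P_{s,\epsilon}(\mu)$ be the set of distributions satisfying (1) with $\eta\sim\mu$ and
$$
|\theta_0|\le1,\qquad \|\xi\|_2\le1,\qquad \|(g_0-\hat g)(X)\|_s\le\epsilon_1,\qquad \|(q_0-\hat q)(X)\|_s\le\epsilon_2 .
$$
Let $c$ be a unit vector and $\hat\vartheta$ an estimator based on $n$ i.i.d. observations. Let $\mathfrak R_n(\hat\vartheta;c)$ be the supremum, over this set, of the $(1-\gamma)$-quantile of $|\hat\vartheta-c^\top\theta_0|$. The minimax error is $\mathfrak M_n(c)=\inf_{\hat\vartheta}\mathfrak R_n(\hat\vartheta;c)$.

Define
$$
\phi(\omega)=\mathbb E e^{i\omega^\top\eta},\qquad \psi(\omega)=\mathbb E[\eta e^{i\omega^\top\eta}]=-i\nabla\phi(\omega).
$$
For Gaussian noise, $\psi/\phi$ is linear. We record the directions in which it is polynomial.

**Definition 2.2 (Gaussian order).** Let $V_k$ be the space of $v\in\mathbb R^d$ for which some polynomial $P_v$ of degree at most $k$ satisfies
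$$
v^\top\psi(\omega)=P_v(i\omega)\phi(\omega)\qquad\text{for all }\omega\in\mathbb R^d. \tag{2}
$$
Put $V_\infty=\bigcup_kV_k$. The *Gaussian order* of $c$ is
$$
k(c)=\min\{k:\ c\text{ is not orthogonal to }V_k\},\qquad \min\emptyset=\infty .
$$

The polynomial $P_v$ is unique because $\phi\neq0$ near the origin. Its coefficients are real by conjugate symmetry. Expanding (2) at the origin gives $P_v(z)=v^\top\Sigma z+O(|z|^2)$, so $V_0=\{0\}$ and $k(c)\ge1$. When all moments exist, $v\in V_k$ implies that every joint cumulant of order at least $k+2$ with one argument equal to $v^\top\eta$ vanishes.

Equation (2) is a linear differential equation along $v$. Solving it gives
$$
\phi(\omega+uv)=\phi(\omega)\exp S_v(i\omega,iu),\qquad S_v(z,y)=\int_0^yP_v(z+xv)\,dx. \tag{3}
$$

## 3 Structure-agnostic lower bounds

Every finite order creates a barrier.

**Theorem 3.1 (The barrier of order $k$).** If $k=k(c)<\infty$, then for all $n\geq1$ and $\epsilon\in(0,1]^2$,
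$$
\mathfrak M_n(c)\gtrsim\epsilon_1^k\epsilon_2+n^{-1/2}.
$$
This remains true if $X$ is known to be uniform and $\xi$ is known to be standard normal and independent of $(X,T)$.

The proof is in Appendix B. By (3), moving $\theta_0$ along $v\in V_k$ multiplies the characteristic function of the residuals by the exponential of a polynomial. We absorb this factor exactly into the law of the nuisance errors.

For $d=k=1$, the theorem gives the Gaussian barrier of Jin et al. (2025) with no logarithmic loss. Their statement concerns bounded nuisance functions and includes $s=\infty$, which ours does not.

## 4 Structure-agnostic upper bounds

Let $\tilde T=T-\hat g(X)$ and $\tilde Y=Y-\hat q(X)$, and define
$$
\hat m_0(\omega)=\mathbb P_ne^{i\omega^\top\tilde T},\qquad
\hat m_T(\omega)=\mathbb P_n\tilde Te^{i\omega^\top\tilde T},\qquad
\hat m_Y(\omega)=\mathbb P_n\tilde Ye^{i\omega^\top\tilde T}.
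$$
The ratio $(\hat m_Y-\theta^\top\hat m_T)/\hat m_0$ generates joint cumulants of the residuals. The insight behind ACE is that nuisance errors barely affect cumulants of high order. We use it by projecting out a polynomial of low degree and keeping everything else. This avoids having to find a nonzero cumulant, or to assume that high moments exist.

Let $\|\cdot\|_*$ be the $L^2$ norm under the standard Gaussian measure on $\mathbb R^d$. Minimizing over complex polynomials $Q$ in $\omega$, set
$$
\begin{aligned}
D_r(\theta)&=\min_{\deg Q<r}\big\|\hat m_Y-\theta^\top\hat m_T-Q\hat m_0\big\|_*,\\
D^\mu_r(\theta)&=\min_{\deg Q<r}\big\|\phi\,\hat m_Y-\theta^\top\psi\,\hat m_0-Q\phi\,\hat m_0\big\|_* .
\end{aligned}\tag{4}
$$
Let $\hat\theta_r$ and $\hat\theta^\mu_r$ minimize these over $|\theta|\le1$. Both are constrained least squares estimators, and only the second uses $\mu$. To avoid choosing $r$, let
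$$
\hat\theta\in\arg\min_{|\theta|\le1}\ \max_{1\le r\le s-1}\big(D_r(\theta)-\Lambda n^{-1/2}\big)_+^{1/(r+1)}, \tag{5}
$$
where $\Lambda$ is a sufficiently large constant that depends only on $d,s,\gamma$.

**Theorem 4.1 (Attaining the Gaussian order).** There is $\epsilon_*=\epsilon_*(\mu,s)>0$ such that, whenever $\epsilon_1\le\epsilon_*$ and $1\le r\le\min\{k(c),s-1\}$,
$$
\begin{aligned}
\mathfrak R_n(c^\top\hat\theta_r^\mu;c)&\lesssim\epsilon_1^r\epsilon_2+n^{-1/2},\\
\mathfrak R_n(c^\top\hat\theta_r;c)&\lesssim\epsilon_1^r\epsilon_2+\epsilon_1^{r+1}+n^{-1/2},\\
\mathfrak R_n(c^\top\hat\theta;c)&\lesssim\max\{\epsilon_1,\epsilon_2\}^{r+1}+n^{-1/2}.
\end{aligned}
$$

The proof is in Appendix C. Combining the two theorems gives the rate.

**Corollary 4.1 (Minimax rate).** If $k=k(c)\le s-1$ and $\epsilon_1\le\epsilon_*$, then
$$
\mathfrak M_n(c)\asymp\epsilon_1^k\epsilon_2+n^{-1/2}.
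$$
If also $\epsilon_1\asymp\epsilon_2$, this rate is attained by $c^\top\hat\theta$, and $\hat\theta$ does not depend on $\mu$, $c$ or $\epsilon$.

**Remark 4.1 (Comparison with ACE).** When $d=1$, every non-Gaussian law has infinite order, by Theorem 5.1 below. The estimator $\hat\theta_r$ therefore attains the $r$-th order ACE rate, for $L^{r+1}$ nuisance errors, under every non-Gaussian noise of finite variance. Jin et al. (2025) require $2r+2$ moments and a nonzero $(r+1)$-st cumulant. In return, their constants are explicit.

## 5 Which barriers exist?

### 5.1 Rigidity

We begin with the restrictions that every noise law obeys.

**Theorem 5.1 (Rigidity of Gaussian directions).**

1. If $v\in V_\infty$, then $v^\top\eta$ is Gaussian.
2. A vector $v$ lies in $V_1$ if and only if $v^\top\eta$ is Gaussian and independent of $(u^\top\eta:\ u^\top\Sigma v=0)$.
3. $V_2=V_1$.
4. If $V_\infty\ne V_1$, then $d\geq2$ and, for some unit vector $a$, the characteristic function of $a^\top\eta$ has compact support.

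The proof is in Appendix D. By part 4, noise with an exponential moment has only the orders $1$ and $\infty$. Part 2 says which of them applies, and the marginal laws do not settle this.

**Example 5.1 (Marginals can mislead).** Let $G$ be standard normal and $J$ an independent uniform sign.

- For $\eta=(J+G,J-G)$, neither coordinate is Gaussian, but $V_\infty=V_1=\operatorname{span}\{(1,-1)\}$. Each treatment effect faces the barrier $\epsilon_1\epsilon_2$, while their sum has infinite order.
- For $\eta=(G,JG)$, both coordinates are standard normal. Up to scale they are the only Gaussian projections, and they are uncorrelated but dependent. Hence $V_\infty=\{0\}$, and every contrast has infinite order.

### 5.2 Barriers of intermediate order

Call $w:[0,\infty)\to[0,\infty)$ a *weight* if it is continuous, concave and nondecreasing, with $w(0)=0$. Put
$$
\mathcal I(w)=\int_1^\infty\frac{w(x)}{x^2}\,dx .
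$$
Define $A_3(z)=1+z^2$, and $A_k(z)=1+z^2+z^{k-1}$ for $k\ge4$.

**Theorem 5.2 (Every order $k\ge3$ occurs).** Let $k\ge3$ and let $w$ be a weight with $\mathcal I(w)<\infty$. There is a centered random vector $\eta\in\mathbb R^2$ with a positive density, all moments finite and $\mathbb Ee^{w(|\eta|)}<\infty$, such that
$$
\phi(u,\omega)=\phi(0,\omega)\exp\big(-\tfrac12A_k(i\omega)u^2\big)\qquad\text{for all }u,\omega\in\mathbb R. \tag{6}
$$
Under this law, the effect of the first treatment has Gaussian order exactly $k$.

The proof is in Appendix E. In the construction, $\eta_1$ is standard normal and $\operatorname{Var}(\eta_2\mid\eta_1)$ equals a constant plus $\eta_1^2$. The coordinates are thus dependent, yet only finitely many of their mixed cumulants are nonzero.

Equation (6) makes the coordinates *Q-independent* in the sense of Kagan and Székely (2016): their joint characteristic function is the product of the marginal ones and the exponential of a polynomial. Il'inskii (2018) characterized the polynomials that occur when the marginals may be chosen freely. His method, which goes back to Gol'dberg (1973), makes a small perturbation of a density that dominates its own derivatives. We use the same device for Theorem 3.1.

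That device alone does not give Theorem 5.2. One marginal must now be exactly Gaussian, and the required perturbation grows without bound with $|\eta_1|$. We handle this by approximating the perturbation, with exponentially small error, by convolution with a positive kernel.

### 5.3 The complete classification

The chain $V_1\subseteq V_2\subseteq\cdots$ determines the orders of all contrasts. The next result, proved in Appendix F, lists all possible chains.

**Theorem 5.3 (Classification of barriers).** Let $w$ be a weight, and let $L_1\subseteq L_2\subseteq\cdots$ be subspaces of $\mathbb R^d$. A noise law with $\mathbb Ee^{w(|\eta|)}<\infty$ and $V_k=L_k$ for all $k\geq1$ exists if and only if at least one of the following holds:

1. All the $L_k$ are equal.
2. $\mathcal I(w)<\infty$, $L_1=L_2$ and $\bigcup_kL_k\ne\mathbb R^d$.

In particular, the set of Gaussian orders under this tail condition is $\{1,3,4,5,\dots\}\cup\{\infty\}$ when $d\ge2$ and $\mathcal I(w)<\infty$. Otherwise it is $\{1,\infty\}$.

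A bounded weight imposes no tail condition, so the theorem also covers the unrestricted case. The transition lies very close to exponential tails: $w(x)\sim x/\log^2x$ allows the full hierarchy, whereas $w(x)\sim x/\log x$ does not.

## 6 Conclusion and future directions

The all-or-nothing Gaussian barrier is a feature of a single treatment, or of sufficiently light tails. In general a contrast can face a barrier of any order other than two, and we have determined its minimax rate.

Three questions are left open here. Our constants depend on the noise law, so we do not describe the transition as that law approaches a Gaussian one. When $s\le k(c)$, which includes infinite order, we prove an upper bound but do not claim that it is sharp. Finally, we have not shown that the term $\epsilon_1^{k+1}$ is necessary when $\mu$ is unknown and $\epsilon_2\ll\epsilon_1$.

## References

- S. Balakrishnan, E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
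- V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
- H. E. Daniels (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics* 25.
- A. A. Gol'dberg (1973). On a problem of Yu. V. Linnik. *Doklady Akademii Nauk SSSR* 211.
- Y. Gu (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Y. Gu, Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- H. Hu and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- A. I. Il'inskii (2018). On notions of Q-independence and Q-identical distributiveness. arXiv:1801.04090.
- A. E. Ingham (1934). A note on Fourier transforms. *Journal of the London Mathematical Society* 9.
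- J. Jin, L. Mackey and V. Syrgkanis (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.
- J. Jin and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- A. M. Kagan and G. J. Székely (2016). An analytic generalization of independence and identical distributiveness. *Statistics & Probability Letters* 110.
- L. Mackey, V. Syrgkanis and I. Zadik (2018). Orthogonal machine learning: Power and limitations. *ICML*.
- J. Marcinkiewicz (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* 44.
- R. Paley and N. Wiener (1934). *Fourier Transforms in the Complex Domain*. American Mathematical Society.
- P. Reizinger, L. Mackey, W. Brendel and R. Krishnan (2025). Estimating treatment effects with independent component analysis. arXiv:2507.16467.
- P. M. Robinson (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.

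# Appendix

## A Preliminaries

### A.1 Two classical theorems

**Lemma A.1 (Marcinkiewicz, 1939).** If $Q$ is a polynomial and $e^Q$ is a characteristic function on $\mathbb R$, then $\deg Q\le2$.

**Lemma A.2 (Paley and Wiener, 1934, Theorem XII).** If $f\in L^2(\mathbb R)$ is nonzero and its Fourier transform vanishes on a half-line, then $\int\big|\log|f(x)|\big|(1+x^2)^{-1}dx<\infty$.

### A.2 Densities that dominate their derivatives

Every weight is subadditive. The next construction starts from the infinite product of Ingham (1934).

**Lemma A.3 (Band-limited densities).** Let $w$ be a weight with $\mathcal I(w)<\infty$ and $w(x)\ge\sqrt x$, and let $\sigma>0$. There are a smooth even probability density $p$ and a constant $C$ such that $\hat p$ is supported in $[-\sigma,\sigma]$ and
$$
C^{-1}e^{-w(|y|)}\le p(y)\le Ce^{-w(|y|)},\qquad |p^{(j)}(y)|\le C\sigma^jp(y)\quad(j\ge0).
$$

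*Proof.* Put $\sigma_0=\sigma/(2e)$. Define $x_j$ by $w(x_j)=j$, and let $a_j=e/x_j$. We have
$$
\sum_{j\geq1}x_j^{-1}=\int_0^\infty\lfloor w(x)\rfloor x^{-2}dx<\infty,
$$
so we may choose $j_0$ with $2\sum_{j\ge j_0}a_j\le\sigma_0$. The entire function
$$
h(\zeta)=\prod_{j\ge j_0}\Big(\frac{\sin a_j\zeta}{a_j\zeta}\Big)^2
$$
is even and nonnegative on $\mathbb R$. It is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-\sigma_0,\sigma_0]$.

For $\zeta=y+iv$ we have $|\sin(a\zeta)/(a\zeta)|\le e^{a|v|}\min\{1,1/(a|y|)\}$. At least $w(|y|)-j_0$ indices $j\ge j_0$ satisfy $a_j|y|\ge e$. Therefore
$$
|h(y+iv)|\le e^{2j_0}e^{\sigma_0|v|-2w(|y|)}.
$$

Let $p(\zeta)$ be $\int h(\zeta-u)e^{-w(|u|)}du$, normalized to be a density on $\mathbb R$. It is even and entire, and $\hat p$ is supported in $[-\sigma_0,\sigma_0]$. The inequality $\big|w(|u|)-w(|y|)\big|\le w(|y-u|)$ gives
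$$
p(y)\ge C^{-1}e^{-w(|y|)},\qquad |p(y+iv)|\le Ce^{\sigma_0|v|-w(|y|)}.
$$
Also $w(x)/x\le\int_x^\infty w(t)t^{-2}dt\to0$. It follows that $|p(y+\zeta)|\le Ce^{2\sigma_0|\zeta|}p(y)$ for all $y\in\mathbb R$ and $\zeta\in\mathbb C$. Cauchy's estimate on a circle of radius $j/(2\sigma_0)$ now yields
$$
|p^{(j)}(y)|\le Cj!\,(2e\sigma_0/j)^jp(y)\le C\sigma^jp(y).\qquad\square
$$

For a power series $F(z)=\sum_\alpha f_\alpha z^\alpha$ in $m$ variables, write $\|F\|_{(\sigma)}=\sum_\alpha|f_\alpha|\sigma^{|\alpha|}$, where $|\alpha|$ is the total degree. This norm is submultiplicative. When it is finite, define
$$
F[\mathbf p]=\sum_\alpha f_\alpha(-\partial)^\alpha\mathbf p,\qquad \mathbf p=p^{\otimes m}.
$$
By Lemma A.3 the series converges uniformly and in $L^1$, and
$$
|F[\mathbf p]|\le C_1\|F\|_{(\sigma)}\,\mathbf p,\qquad \widehat{F[\mathbf p]}(\omega)=F(i\omega)\hat{\mathbf p}(\omega). \tag{7}
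$$
Here $C_1$ does not depend on $F$, and the last product is zero outside $[-\sigma,\sigma]^m$. If $F$ has real coefficients, then $F[\mathbf p]$ is real.

## B Proof of Theorem 3.1: The barrier of order $k$

Write $\delta=(g_0-\hat g)(X)$ and $b=(q_0-\hat q)(X)$. Then
$$
\tilde T=\eta+\delta,\qquad \tilde Y=\theta_0^\top\eta+b+\xi. \tag{8}
$$
Take $X$ uniform and $\xi\sim N(0,1)$ independent of $(X,\eta)$. Choose a unit vector $v\in V_k$ with $c^\top v\neq0$.

**Two laws for the nuisance errors.** Apply Lemma A.3 with $w(x)=\sqrt x$ and $\sigma=1$, and let $\mathbf p_1=p^{\otimes(d+1)}$. Choose $\kappa\in(0,1]$ with $\kappa^s\int|u|^s\mathbf p_1(u)\,du\le1/2$. For $\tau\in(0,1]$, put
$$
\bar\epsilon_j=\kappa\epsilon_j,\qquad \Delta=\tau\bar\epsilon_1^{\,k}\bar\epsilon_2,\qquad S(z,y)=S_v(z/\bar\epsilon_1,\ \Delta y/\bar\epsilon_2).
$$
Every monomial $z^\alpha y^j$ of $S_v$ has $j\ge1$ and $|\alpha|\le k$. In $S$, its coefficient is multiplied by $\tau^j\bar\epsilon_1^{\,kj-|\alpha|}\le\tau$. Hence
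$$
\|e^S-1\|_{(1)}\le\exp\big(\tau\|S_v\|_{(1)}\big)-1\le\frac1{2C_1}
$$
for a sufficiently small $\tau$ that does not depend on $\epsilon$. By (7), the function $\mathbf p_0=e^S[\mathbf p_1]$ lies between $\mathbf p_1/2$ and $3\mathbf p_1/2$. Its integral is $e^{S(0)}=1$, so it is a probability density.

Under hypothesis $j\in\{0,1\}$, let $\theta_0=j\Delta v$ and let $(\delta/\bar\epsilon_1,b/\bar\epsilon_2)$ have density $\mathbf p_j$, independently of $(\eta,\xi)$. At the point $(\omega,\lambda)$, the characteristic function of $(\eta+\delta,\theta_0^\top\eta+b)$ is
$$
\begin{aligned}
&\phi(\omega+\lambda\Delta v)\,\hat{\mathbf p}_1(\bar\epsilon_1\omega,\bar\epsilon_2\lambda)&&\text{if }j=1,\\
&\phi(\omega)\,e^{S_v(i\omega,i\lambda\Delta)}\,\hat{\mathbf p}_1(\bar\epsilon_1\omega,\bar\epsilon_2\lambda)&&\text{if }j=0.
\end{aligned}
$$
These agree by (3). So $(\tilde T,\tilde Y)$ has the same law under both hypotheses. Under both, $\mathbb E|\delta|^s\le\frac34\epsilon_1^s$ and $\mathbb E|b|^s\le\frac34\epsilon_2^s$.

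**Realizing the errors as functions of $X$.** Partition $[0,1]^K$ into $M$ cells of equal volume. Under prior $j$, set $\theta_0=j\Delta v$ and let $(g_0-\hat g,q_0-\hat q)$ be constant on each cell. Draw its values independently across cells from the law of $(\delta,b)$ under hypothesis $j$.

Given covariates $X_1,\dots,X_n$ in distinct cells, the residuals are i.i.d. with the common law found above. The two mixture distributions of the sample are therefore within $n^2/M$ in total variation. By the law of large numbers, each prior gives $\mathcal P_{s,\epsilon}(\mu)$ probability tending to one as $M\to\infty$. After conditioning the priors on this set, the distance still tends to zero.

The two targets differ by $\Delta|c^\top v|$. Hence every estimator errs by at least $\Delta|c^\top v|/2$, with probability at least $1/2-o(1)$, under some member of $\mathcal P_{s,\epsilon}(\mu)$. For large $M$ this probability exceeds $\gamma$. Thus $\mathfrak M_n(c)\gtrsim\epsilon_1^k\epsilon_2$.

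**The sampling term.** Take $(g_0,q_0)=(\hat g,\hat q)$, and compare $\theta_0=0$ with $\theta_0=\tau'n^{-1/2}c$. The Kullback–Leibler divergence between the two samples is $\tau'^2c^\top\Sigma c/2$. For small $\tau'$, Pinsker's inequality makes their total variation distance less than $1-2\gamma$. This gives $\mathfrak M_n(c)\gtrsim n^{-1/2}$. The larger of the two bounds is at least half their sum. $\square$

## C Proof of Theorem 4.1: Attaining the Gaussian order

We keep the notation (8) and write $\phi_\delta(\omega)=\mathbb Ee^{i\omega^\top\delta}$. Constants denoted $C_0$ depend only on $d$ and $s$.

**Lemma C.1 (Nuisance errors are nearly polynomial).** Let $1\le r\le s-1$, and let $\beta$ be a real random variable with $\|\beta\|_s<\infty$. There is a polynomial $Q$ of degree less than $r$ such that $|Q|\le C_0\|\beta\|_s$ and
$$
\big|\mathbb E[\beta e^{i\omega^\top\delta}]-Q(\omega)\phi_\delta(\omega)\big|\le C_0\|\beta\|_s(\epsilon_1|\omega|)^r\qquad\text{for all }\omega .
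$$

*Proof.* By rescaling, assume $\|\beta\|_s=1$ and $\epsilon_1=1$. Undoing the second rescaling replaces $Q(\omega)$ by $Q(\epsilon_1\omega)$, which does not increase $|Q|$.

Let $B(\omega)=\mathbb E[\beta e^{i\omega^\top\delta}]$. By Hölder's inequality, all partial derivatives of $B$ and $\phi_\delta$ of order at most $r$ are continuous and bounded by one. Let $Q$ be the Taylor polynomial of $B/\phi_\delta$ at zero, of degree $r-1$. Since $\phi_\delta(0)=1$, we have $|Q|\le C_0$.

All derivatives of $B-Q\phi_\delta$ of order less than $r$ vanish at zero, so Taylor's theorem gives the bound for $|\omega|\le1$. For $|\omega|>1$, use $|B-Q\phi_\delta|\le1+C_0|\omega|^{r-1}$. $\square$

We treat the two criteria in (4) together, using the following notation.

| Criterion | $\chi$ | $\beta_\theta$ | $\rho_r$ |
|---|---|---|---|
| $D_r$ | $1$ | $b-\theta^\top\delta$ | $\epsilon_1^r(\epsilon_1+\epsilon_2)$ |
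| $D_r^\mu$ | $\phi$ | $b$ | $\epsilon_1^r\epsilon_2$ |

Let $D$ denote either criterion. Let $\hat L(\theta,Q)$ be the function inside its norm, and let $L=\mathbb E\hat L$.

**Bias.** Since $\eta$ is independent of $(\delta,b)$ and $\mathbb E[\xi\mid X,T]=0$, the expectations of $\hat m_0,\hat m_T,\hat m_Y$ are
$$
m_0=\phi\phi_\delta,\qquad m_T=\psi\phi_\delta+\phi\,\mathbb E[\delta e^{i\omega^\top\delta}],\qquad m_Y=\theta_0^\top\psi\,\phi_\delta+\phi\,\mathbb E[be^{i\omega^\top\delta}].
$$
Let $Q_\theta$ be the polynomial that Lemma C.1 assigns to $\beta_\theta$. For $|\theta|\le1$, we obtain $|Q_\theta|\le C_0$ and
$$
\big\|L(\theta,Q)-\phi_\delta F_{\theta_0-\theta,\,Q-Q_\theta}\big\|_*\le C_0\rho_r,\qquad F_{u,Q}:=\chi\,(u^\top\psi-Q\phi). \tag{9}
$$

**Identification.** The functions $F_{u,Q}$, with $u\in\mathbb R^d$ and $\deg Q<r$, form a finite-dimensional real space of continuous, polynomially bounded functions. On this space, $\||\omega|F\|_*\le C\|F\|_*$. Since $|\phi_\delta-1|\le\epsilon_1|\omega|$, there is $\epsilon_*>0$ such that
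$$
\|\phi_\delta F_{u,Q}\|_*\ge\tfrac12\|F_{u,Q}\|_*\qquad\text{when }\epsilon_1\le\epsilon_*. \tag{10}
$$

Suppose that $F_{u,Q}=0$. Then $u^\top\psi=Q\phi$ on the closure of $\{\phi\ne0\}$. On the open complement, both $\phi$ and $\psi=-i\nabla\phi$ vanish. The identity therefore holds everywhere, and $u\in V_{r-1}$. The map $Q\mapsto F_{0,Q}$ is also injective, because $\phi\neq0$ near zero. Finite dimensionality now gives
$$
\operatorname{dist}(u,V_{r-1})\le C\|F_{u,Q}\|_*,\qquad |Q|\le C\big(\|F_{u,Q}\|_*+|u|\big). \tag{11}
$$

**Sampling error.** Let
$$
N=\Big\|(1+|\omega|)^s\big(|\hat m_0-m_0|+|\hat m_T-m_T|+|\hat m_Y-m_Y|\big)\Big\|_* .
$$
The residuals have bounded second moments, so $\mathbb EN^2\le C/n$. Thus $N\le Cn^{-1/2}$ on an event of probability at least $1-\gamma/2$. We work on this event. Since $\phi$ and $\psi$ are bounded,
$$
\|\hat L(\theta,Q)-L(\theta,Q)\|_*\le C(1+|Q|)n^{-1/2}\qquad(|\theta|\le1). \tag{12}
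$$

Put $F=F_{\theta_0-\theta,Q-Q_\theta}$. Combining (9)–(12) gives
$$
\|\hat L(\theta,Q)\|_*\ge\tfrac12\|F\|_*-C\rho_r-C(1+\|F\|_*)n^{-1/2}.
$$
For large $n$ we absorb the last multiple of $\|F\|_*$, apply (11) and minimize over $Q$. This yields
$$
\operatorname{dist}(\theta-\theta_0,V_{r-1})\le C\big(D(\theta)+\rho_r+n^{-1/2}\big)\qquad(|\theta|\le1). \tag{13}
$$
For the remaining $n$, (13) holds after increasing $C$.

Taking $\theta=\theta_0$ and $Q=Q_{\theta_0}$ in (9) and (12) shows that $D(\theta_0)\le C(\rho_r+n^{-1/2})$. The same bound holds at a minimizer of $D$. Finally, $r\le k(c)$ means that $c\perp V_{r-1}$. Hence (13) proves the first two claims.

**Adaptation.** For the criterion $D_r$,
$$
\hat L(\theta_0,Q_{\theta_0})(\omega)=\mathbb P_n\Big[\big(\xi+\beta_{\theta_0}-Q_{\theta_0}(\omega)\big)e^{i\omega^\top\tilde T}\Big].
$$
Its variance is at most $(3+|Q_{\theta_0}(\omega)|)^2/n$, a bound that does not involve $\mu$. By Markov's inequality there is $\Lambda=\Lambda(d,s,\gamma)$ such that, with probability at least $1-\gamma/2$,
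$$
D_r(\theta_0)\le C_0\rho_r+\Lambda n^{-1/2}\qquad\text{for all }r\le s-1 .
$$
The objective in (5) is then at most $C_0\max\{\epsilon_1,\epsilon_2\}$ at $\theta_0$, and hence also at $\hat\theta$. So $D_r(\hat\theta)\le C_0\max\{\epsilon_1,\epsilon_2\}^{r+1}+\Lambda n^{-1/2}$ for every $r\le s-1$. The third claim follows from (13). $\square$

## D Proof of Theorem 5.1: Rigidity of Gaussian directions

Let $0\ne v\in V_\infty$. Setting $\omega=0$ in (3) and applying Lemma A.1 proves part 1. When $d=1$, all four parts follow, so assume $d\geq2$.

Replacing $\eta$ by $M\eta$, for an invertible matrix $M$, replaces $V_k$ by $M^{-\top}V_k$. After rescaling $v$, we may therefore assume that $\Sigma=I$ and $v=e_1$. Write $\eta=(\eta_1,\eta')$, and let $\phi_0$ be the characteristic function of $\eta'$.

Since $\eta_1$ is standard normal, (3) extends by analytic continuation to
$$
\mathbb Ee^{y\eta_1+i\omega^\top\eta'}=\phi_0(\omega)e^{S(i\omega,y)},\qquad y\in\mathbb C,\ \omega\in\mathbb R^{d-1}, \tag{14}
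$$
where $S(z,y)=\int_0^yP_{e_1}(x,z)\,dx$. The left side has modulus at most $e^{|y|^2/2}$. Whenever $\phi_0(\omega)\neq0$, we thus have
$$
\operatorname{Re}S(i\omega,y)\le\tfrac12|y|^2-\log|\phi_0(\omega)|\qquad\text{for all }y\in\mathbb C. \tag{15}
$$
This forces $S(i\omega,\cdot)$ to have degree at most two. That conclusion holds for all $\omega$ near zero, so
$$
S(z,y)=\tfrac12A(z)y^2+B(z)y,\qquad P_{e_1}(y,z)=A(z)y+B(z)
$$
for real polynomials $A$ and $B$. Since $\Sigma=I$, we have $A(0)=1$ and $B(z)=O(|z|^2)$. Letting $y\to\infty$ in (15), along a ray on which $A(i\omega)y^2\ge0$, gives
$$
|A(i\omega)|\le1\qquad\text{whenever }\phi_0(\omega)\ne0. \tag{16}
$$

**If $A$ is constant, then $B=0$.** In this case (14) shows that, for every real $t$,
$$
\phi_0(\omega)e^{tB(i\omega)}=\mathbb E\big[e^{t\eta_1-t^2/2}e^{i\omega^\top\eta'}\big]
$$
is a characteristic function. Suppose $B\neq0$, and let $B_m$ be its nonzero homogeneous part of lowest degree $m\ge2$. Take $t=\pm l^m$, replace $\omega$ by $\omega/l$ and let $l\to\infty$. By Lévy's continuity theorem, both $e^{B_m(i\omega)}$ and $e^{-B_m(i\omega)}$ are characteristic functions. They must have modulus one, so they belong to point masses. This makes $B_m$ linear, a contradiction.

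**Part 2.** If $v\in V_1$, then $A$ is constant, so $B=0$. Now (14) says that $\eta_1$ and $\eta'$ are independent. Conversely, if $\eta_1$ is standard normal and independent of $\eta'$, then (2) holds with $P_{e_1}(y,z)=y$.

**Part 3.** If $v\in V_2$, then $A(z)=1+a^\top z$ for a real vector $a$. Thus $|A(i\omega)|^2=1+(a^\top\omega)^2$. Applying (16) near zero gives $a=0$. So $A$ is constant, $B=0$ and $v\in V_1$.

**Part 4.** If $v\notin V_1$, then $A$ is not constant. Choose $u$ such that $t\mapsto A(itu)$ is not constant. By (16), $\phi_0(tu)=0$ for all large $|t|$. The variable $u^\top\eta'$ is a nonzero linear function of the original noise, and rescaling it proves the claim. $\square$

## E Proof of Theorem 5.2: Every order $k\geq3$ occurs

### E.1 Approximation by positive kernels

The function $e^{tH}$ below need not be the Laplace transform of a positive measure. We show that on a fixed disc it is exponentially close to one. The positivity step is a saddlepoint calculation in the manner of Daniels (1954).

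**Lemma E.1 (Positive approximation).** Let $H(z)=z^2+O(z^3)$ be holomorphic near zero, with real coefficients. There are $\lambda,R,C>0$ such that, for all large $t$, some continuous function $\nu_t$ on $[-\lambda t,\lambda t]$ satisfies
$$
\nu_t(y)\ge\frac{e^{-y^2/t}}{4\pi\sqrt t},\qquad
\sup_{|z|\le R}\Big|e^{tH(z)}-\int_{-\lambda t}^{\lambda t}e^{zy}\nu_t(y)\,dy\Big|\le Ce^{-\lambda^2t/12}.
$$

*Proof.* Choose $\rho>0$ so that $H$ is holomorphic near the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le\rho$ and $|H''-2|\le1$ on it. For real $\tau,u\in[-\rho,\rho]$, Taylor's formula gives
$$
0\le H(\tau)\le\tfrac32\tau^2,\qquad \operatorname{Re}H(\tau+iu)\le H(\tau)-\tfrac12u^2. \tag{17}
$$
Set $\lambda=\rho/10$ and $R=\lambda/12$, and define
$$
\nu_t(y)=\frac1{2\pi i}\int_{-i\rho}^{i\rho}e^{tH(\zeta)-\zeta y}\,d\zeta .
$$
This is real by conjugate symmetry. For $|\tau|\le\lambda$, we may instead integrate along the polygonal path $\Gamma_\tau$ with successive vertices $-i\rho$, $\tau-i\rho$, $\tau+i\rho$, $i\rho$.

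*Positivity.* Let $|y|\le\lambda t$. Since $H''\ge1$ on $[-\rho,\rho]$, there is a real $\tau$ with $tH'(\tau)=y$ and $|\tau|\le|y|/t\le\lambda$. By (17), the integrand on the two horizontal parts of $\Gamma_\tau$ has modulus at most
$$
\exp\big\{t\big(\tfrac32\lambda^2-50\lambda^2+\lambda^2\big)\big\}\le e^{-47\lambda^2t}.
$$
The vertical part contributes $(2\pi)^{-1}t^{-1/2}e^{tH(\tau)-\tau y}K_t(\tau)$, where
$$
K_t(\tau)=\int_{|x|\le\rho\sqrt t}\exp\Big\{t\Big[H\Big(\tau+\frac{ix}{\sqrt t}\Big)-H(\tau)-\frac{ix}{\sqrt t}H'(\tau)\Big]\Big\}dx .
$$
This integral is real. Its integrand is bounded in modulus by $e^{-x^2/2}$, and for each $x$ it converges to $e^{-H''(\tau)x^2/2}$ uniformly in $\tau$. Therefore
$$
K_t(\tau)\to\sqrt{2\pi/H''(\tau)}\ge\sqrt{2\pi/3}>1
$$
uniformly in $|\tau|\le\lambda$. Also $tH(\tau)-\tau y\ge-y^2/t$. For large $t$ we obtain
$$
2\pi\nu_t(y)\ge t^{-1/2}e^{-y^2/t}-2\lambda e^{-47\lambda^2t}\ge\tfrac12t^{-1/2}e^{-y^2/t},
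$$
where the last step uses $y^2/t\le\lambda^2t$.

*Approximation.* Let $\Gamma_\pm=\Gamma_{\pm\lambda/3}$. By (17),
$$
\operatorname{Re}\big(H(\zeta)\mp\lambda\zeta\big)\le-\lambda^2/6\qquad\text{on }\Gamma_\pm. \tag{18}
$$
Fix $|z|\le R$. Integrating first in $y$ gives
$$
\int_{-\lambda t}^{\lambda t}e^{zy}\nu_t(y)\,dy=\frac1{2\pi i}\int_{\Gamma_+}e^{tH(\zeta)}\,\frac{e^{\lambda t(\zeta-z)}-e^{-\lambda t(\zeta-z)}}{\zeta-z}\,d\zeta .
$$
Move the first term from $\Gamma_+$ to $\Gamma_-$. The loop $\Gamma_+-\Gamma_-$ winds once counterclockwise around $z$, so this produces the residue $e^{tH(z)}$. In the two remaining integrals, $|\zeta-z|\ge\lambda/4$ and $|e^{\pm\lambda tz}|\le e^{\lambda^2t/12}$. By (18), each is at most $Ce^{-\lambda^2t/12}$ in modulus. $\square$

### E.2 Construction of the noise law

Let $A=A_k$ and $H=1-1/A$, so that $H(z)=z^2+O(z^3)$. Apply Lemma E.1, and decrease $R$ so that $|H|\le1/2$ on $|z|\le R$. Take $p$ from Lemma A.3, with the weight $w(x)+\sqrt x$ and $\sigma=R/2$. For $F$ holomorphic near the disc $|z|\le R$, Cauchy's estimates give
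$$
\|F\|_{(\sigma)}\le2\sup_{|z|\le R}|F(z)|. \tag{19}
$$

Define $p_t=e^{tH}[p]$. Extend $\nu_t$ by zero outside $[-\lambda t,\lambda t]$, and let $M_t(z)=\int e^{zy}\nu_t(y)\,dy$. Comparing Fourier transforms shows that $M_t[p]=\nu_t*p$. By (7), (19) and Lemma E.1,
$$
|p_t-\nu_t*p|\le Ce^{-\lambda^2t/12}\,p .
$$
Lemma A.3 and subadditivity give $p(y-u)\ge C^{-1}p(y)$ for $|u|\le1$. Since $\nu_t$ is nonnegative, we may restrict the convolution to $|u|\le1$ and obtain $\nu_t*p\ge C^{-1}t^{-1/2}p$. Hence there is $t_0>0$ such that
$$
p_t(y)>0\qquad\text{for all }t\ge t_0\text{ and }y\in\mathbb R .
$$

The Fourier transform of $p_t$ is $e^{tH(i\omega)}\hat p(\omega)$. So for $t\ge t_0$, $p_t$ is a probability density with mean zero, and its variance exceeds that of $p$ by $2t$. By (7) and (19), we also have $p_t\le Ce^{t/2}p$.

Now let $\eta_1\sim N(0,1)$, and give $\eta_2$ the conditional density $p_{t_0+\eta_1^2/2}$. The vector $\eta$ is centered. Its joint density at $(x,y)$ is positive and at most
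$$
C\exp\big(-x^2/4-w(|y|)-\sqrt{|y|}\big).
$$
Since $w$ is subadditive and grows at most linearly, $\mathbb Ee^{w(|\eta|)}<\infty$. All moments are finite, and the covariance is nonsingular.

For $|\omega|>\sigma$, both sides of (6) vanish. For $|\omega|\le\sigma$, the number $1/A(i\omega)=1-H(i\omega)$ has real part at least $1/2$, and
$$
\begin{aligned}
\phi(u,\omega)&=\hat p(\omega)e^{t_0H(i\omega)}\int\exp\Big(iux-\frac{x^2}{2A(i\omega)}\Big)\frac{dx}{\sqrt{2\pi}}\\
&=\hat p(\omega)e^{t_0H(i\omega)}A(i\omega)^{1/2}\exp\big(-\tfrac12A(i\omega)u^2\big).
\end{aligned}
$$
This proves (6).

Differentiating (6) in $u$ gives $P_{e_1}(y,z)=yA_k(z)$, which has degree exactly $k$. Thus $e_1\in V_k\setminus V_{k-1}$. The variable $\eta_2$ is not Gaussian, because its characteristic function has compact support. By Theorem 5.1, $e_2\notin V_\infty$, so $V_\infty=\operatorname{span}\{e_1\}$. Therefore $V_{k-1}=\{0\}$ and $k(e_1)=k$. $\square$

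## F Proof of Theorem 5.3: Classification of barriers

**Necessity.** Suppose that the chain $(V_k)_{k\geq1}$ is not constant. Theorem 5.1 gives $V_1=V_2$. If $V_\infty$ were all of $\mathbb R^d$, every projection of $\eta$ would be Gaussian. Then $\eta$ would be Gaussian and $V_1=\mathbb R^d$, a contradiction.

By part 4 of Theorem 5.1, some $a^\top\eta$ with $|a|=1$ has a compactly supported characteristic function. It therefore has a density $f\in L^2(\mathbb R)$ to which Lemma A.2 applies. Almost everywhere,
$$
w(|x|)=\log\big(f(x)e^{w(|x|)}\big)-\log f(x)\le f(x)e^{w(|x|)}+|\log f(x)| .
$$
Integrate against $(1+x^2)^{-1}dx$. The first term contributes at most $\mathbb Ee^{w(|\eta|)}$, and the second is finite by Lemma A.2. Hence $\mathcal I(w)<\infty$.

**Sufficiency.** If every $L_k$ equals $\mathbb R^d$, take Gaussian noise. Otherwise $m=\dim\bigcup_kL_k$ is less than $d$. After a rotation,
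$$
L_k=\operatorname{span}\{e_j:\ j\le m,\ k_j\le k\}
$$
for some $k_1,\dots,k_m\in\{1,3,4,\dots\}$.

Take independent pairs $(G_j,W_j)$ for $j\le m$. If $k_j\ge3$, use the law from Theorem 5.2 with order $k_j$; this case arises only under condition 2. If $k_j=1$, let $G_j$ be standard normal, let $W_j=0$ and put $A_1=1$. With independent uniform signs $J_{m+1},\dots,J_d$, define
$$
\eta=\Big(G_1,\dots,G_m,\ J_{m+1}+\sum_{j\le m}W_j,\ J_{m+2},\dots,J_d\Big).
$$
This vector is centered and has nonsingular covariance. Independence and subadditivity give $\mathbb Ee^{w(|\eta|)}<\infty$.

By (6), each $e_j$ with $j\le m$ satisfies (2) with $P_{e_j}(z)=z_jA_{k_j}(z_{m+1})$. For nonzero $v$ in their span, it follows that
$$
\deg P_v=\max\{k_j:\ v_j\ne0\}.
$$
If $V_\infty$ were larger than this span, it would contain a nonzero $v$ supported on the last $d-m$ coordinates. The characteristic function of $v^\top\eta$ would then have a nonconstant cosine factor, and hence a zero. This contradicts part 1 of Theorem 5.1. Therefore $V_k=L_k$ for every $k$.

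Finally, a finite order $k$ occurs for some contrast exactly when $V_k\ne V_{k-1}$, and infinite order occurs exactly when $V_\infty\ne\mathbb R^d$. This gives the stated sets of orders. $\square$
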